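# TOTAL SHRINKAGE VERSUS THE BEST TOTAL LEAST SQUARES FIT: A FINITE SAMPLE COMPARISON

Claude

*Autonomous unpublished manuscript*

## Abstract

An arbitrary $p\times q$ matrix $M$, $p\ge q$, is observed with independent Gaussian errors of known variance $\sigma^2$. Its total least squares fits are the truncated singular value decompositions of the data. This paper constructs a singular value shrinkage estimator whose realized squared error is at most that of every total least squares fit, except on an event of probability at most $Ce^{-c(p-\operatorname{rank}(M)+1)}$. The constants are universal, though not computed. No condition is placed on the dimensions or on the singular values of $M$. The comparison covers every rule for choosing the rank, including the rule that knows $M$. The expected excess loss over the best fit is at most $C\sigma^2e^{-c(p-q+1)}$, and no estimator can guarantee less than $\sigma^2e^{-9(p-q+1)}$. In contrast, every data-based choice of rank has worst case expected excess loss at least $c\sigma^2(p-q+1)^{1/2}$. The probability bound extends to unknown variance when $\sigma^2$ can be estimated within a small fixed relative error.

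## 1 INTRODUCTION

Suppose that a $p\times q$ data matrix, with $p\ge q\ge1$, follows the model
$$X=M+\sigma Z. \tag{1}$$
The entries of $Z$ are independent standard normal variables and $M$ is an unrestricted constant matrix. The noise level $\sigma$ is known until Section 5. Write $X=\sum_{j=1}^q\hat l_j\hat u_j\hat v_j'$ for the singular value decomposition, with $\hat l_1\ge\dots\ge\hat l_q$. The *total least squares (TLS) fit of order $k$* is
$$X_k=\sum_{j\le k}\hat l_j\hat u_j\hat v_j',\qquad 0\le k\le q. \tag{2}$$
Loss is squared Frobenius distance, without division by the number of entries:
$$L(\hat M)=|\hat M-M|^2,\qquad L_k=L(X_k),\qquad L_*=\min_{0\le k\le q}L_k. \tag{3}$$
No method of choosing the order can achieve a loss below the *oracle loss* $L_*$.

Beran (2008) asked whether shrinking the singular values of $X$ improves on the best choice of $k$. He showed that it does in asymptotic risk, when $q$ is fixed, $p$ tends to infinity and $|M|^2/p$ is bounded. His errors need only two moments. His total shrinkage estimator is tied to this regime: if $p=q$ and $M=0$, it retains a positive fraction of the components, although $L_*=0$.

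The present paper answers the finite sample form of the question under model (1). Let $l_1\ge\dots\ge l_q$ be the singular values of $M$, set $l_{q+1}=0$, and define
$$d=\max\{p-r+1:\ 0\le r\le q,\ \ l_{r+1}^2\le\sigma^2(p-r+1)\}. \tag{4}$$
Always $d\ge p-\operatorname{rank}(M)+1\ge p-q+1$. Section 3 defines a new shrinkage estimator $\hat M$ from $X$ and $\sigma$ alone. Section 4 proves that, for universal positive constants $c$ and $C$,
$$\mathrm P[L(\hat M)>L_*]\le Ce^{-cd},\qquad \mathrm E[L(\hat M)-L_*]_+\le C\sigma^2e^{-cd}. \tag{5}$$
It also proves two lower bounds, in terms of $m=p-q+1$. The worst case of $\mathrm E[L-L_*]$ is at least $\sigma^2e^{-9m}$ for any estimator, and at least $c\sigma^2m^{1/2}$ for any estimator that selects one of the fits (2). Thus the exponent in (5) has the right order in the worst case, and attaining it requires shrinkage.

The closest earlier results are of three kinds. For signals of fixed rank and proportionally growing dimensions, Gavish and Donoho (2014) found the optimal hard threshold. Shabalin and Nobel (2013), Nadakuditi (2014) and Gavish and Donoho (2017) found shrinkers that improve on it in the limit. In the same regime, Donoho, Gavish and Romanov (2023) attain $L_*$ exactly in large samples, for generic signal singular values and with correlated noise allowed. For white Gaussian noise, (5) gives this guarantee without restriction on the rank, the singular values or the shape of the matrix, and with an exponential rate.

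For arbitrary $M$, the oracle inequalities of Bunea, She and Wegkamp (2011), Giraud (2011) and Koltchinskii, Lounici and Tsybakov (2011) bound the loss through approximation error and a multiple of $\sigma^2k(p+q)$. They do not decide whether the loss lies above or below $L_*$.

For ordered *linear* smoothers, Bellec and Yang (2020) obtain excess risk $O(\sigma^2)$, improving bounds of Kneip (1994) and Leung and Barron (2006). The fits (2) are nonlinear and discontinuous, so that theory does not apply to them.

The constants in (5) come from a compactness argument, and no numerical values are obtained. Accordingly, no claim is made about performance at a particular moderate dimension. The definition of $\hat M$ does not involve these constants.

## 2 ESTIMATED LOSS DIFFERENCES

This section develops an observable lower confidence bound for the amount by which a TLS fit loses to a shrinkage estimator. In Sections 2 and 3 and in the proofs we take $\sigma=1$; the general case follows by rescaling. Put
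$$a=p-q,\qquad n=q-k,\qquad \lambda_j=\hat l_j^2 .$$
Almost surely the $\lambda_j$ are positive, distinct and not integers. Only such data are considered.

Let $\phi$ be a bounded, continuous, piecewise $C^1$ function on $[0,\infty)$ for which $f(l)=l[1-\phi(l^2)]$ is Lipschitz. It defines the shrinkage estimator
$$X_\phi=\sum_{j=1}^q f(\hat l_j)\hat u_j\hat v_j'. \tag{6}$$
A number $t\in(0,1/2]$ is *allowed* for $\phi$ if $t\operatorname{Lip}(f)\le1/2$. Given $\phi$, $k$ and an allowed $t$, let
$$\phi_j=\phi(\lambda_j),\qquad \psi_j=\phi_j-1\{j>k\},\qquad \chi_j=\psi_j+t\psi_j^2/2,$$
$$\kappa_{ij}=\frac{\lambda_i\chi_i-\lambda_j\chi_j}{\lambda_i-\lambda_j}\quad(i<j),\qquad \kappa_{jj}=\frac{\partial(\lambda_j\chi_j)}{\partial\lambda_j}.$$
Define
$$D=\sum_{j>k}\lambda_j-\sum_j\lambda_j\phi_j^2-t\sum_j\lambda_j\psi_j^2, \tag{7}$$
$$J=\prod_j(1+t\psi_j)^{a-1}\prod_{i\le j}(1+2t\kappa_{ij}). \tag{8}$$
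The *estimated loss difference* is
$$B=B_t(\phi,k)=D+\frac2t\log J. \tag{9}$$

**THEOREM 2.1.** *For every $M$, $\phi$, $k$ and allowed $t$,*
$$\mathrm E\exp\Big\{\frac t2\big[B-L_k+L(X_\phi)\big]\Big\}\le1. \tag{10}$$

*Proof.* Let $H=X_k-X_\phi=\sum_j\psi_j\hat l_j\hat u_j\hat v_j'$ and $T(X)=X+tH$. The map $T$ keeps the singular vectors and replaces $\hat l_j$ by
$$\hat l_j-tf(\hat l_j)+t\hat l_j1\{j\le k\}.$$
The function $l-tf(l)$ vanishes at zero and has slope at least $1/2$. Hence the new singular values are positive and strictly ordered, and $T$ is injective.

In singular value coordinates, Lebesgue measure is proportional to
$$\prod_j\lambda_j^{(a-1)/2}\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda$$
times the invariant measure of the singular vectors (Muirhead, 1982). Since $T$ sends $\lambda_j$ to $\lambda_j(1+t\psi_j)^2=\lambda_j(1+2t\chi_j)$, its Jacobian is $J$. Every factor in (8) is positive. If $\varrho$ is the density of $X$, injectivity gives $\int\varrho(T(X))J\,dX\le1$, that is,
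$$\mathrm E\big[J\exp\{-t\langle H,X-M\rangle-t^2|H|^2/2\}\big]\le1 .$$
This is (10), because
$$L_k-L(X_\phi)=|X-X_k|^2-|X-X_\phi|^2+2\langle H,X-M\rangle. \qquad\square$$

As $t\to0$, $B$ becomes a difference of Stein's (1981) risk estimates; see Candès, Sing-Long and Trzasko (2013) and Hansen (2018) for spectral estimators. Those estimates contain the term $(\lambda_k-\lambda_{k+1})^{-1}$, which (9) places inside a logarithm. Changes of variables in the eigenvalue density are a familiar tool of random matrix theory (Johansson, 1998). The use of confidence bounds on loss differences to choose between estimators follows Trippe, Deshpande and Broderick (2021).

## 3 THE ADAPTIVE ESTIMATOR

This section selects the candidate whose least favorable comparison with the TLS fits is strongest.

### 3.1 Candidates and scores

Fix an enumeration $P_1=0,P_2,\dots$ of the polynomials that have rational coefficients and vanish at zero. There are two kinds of candidates.

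- For positive integers $i$ and $s$, the *polynomial candidate* is $\phi(\lambda)=P_i(s/(s+\lambda))$. Its *height* is $\max(i,s)$.
- For integers $0\le b_1<b_2$, the *ramp on $[b_1,b_2]$* equals 1 up to $b_1$, equals 0 from $b_2$ on, and is linear in between. Its height is $b_2$.

At most $3h$ candidates have height $h$. We use those of height at most $h_0=16(p+1)$, together with the allowed values $t=1/\ell$ for integers $2\le\ell\le h_0$. For $\phi$ of height $h$, let
$$w(\phi,k,\ell)=[h\ell(n+1)]^{-4}$$
and define the *score*
$$S(\phi)=\min_{k:\,X_k\ne X_\phi}\ \max_\ell\Big[\frac{B_{1/\ell}(\phi,k)}{2\ell}+\log w(\phi,k,\ell)\Big]. \tag{11}$$
An empty maximum is $-\infty$. The candidate $\phi=0$ has a finite score.

Let $\hat\phi$ maximize (11), with ties broken in a fixed order. Put
$$\hat S=S(\hat\phi),\qquad \hat M=X_{\hat\phi}. \tag{12}$$
Finding $\hat M$ is a finite search over $O(p^2)$ candidates.

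### 3.2 What the score certifies

**THEOREM 3.1.** *For every $M$ there is a positive random variable $\Omega$, with $\mathrm E\Omega\le3$, that has two properties.*

*a) If $\hat S\ge\log\Omega$, then $L_k-L(\hat M)\ge4(\hat S-\log\Omega)$ for every $k$ with $X_k\ne\hat M$.*

*b) $[L(\hat M)-L_*]_+^2\le4\Omega e^{-\hat S}$.*

*Proof.* Let $\mathcal E(\phi,k,\ell)$ be the exponential in (10), with $t=1/\ell$. Put $\Omega=\sum\ell^2w\mathcal E$, summed over all the triples in use. By Theorem 2.1,
$$\mathrm E\Omega\le3\sum_{h\ge1}h^{-3}\sum_{\ell\ge2}\ell^{-2}\sum_{n\ge0}(n+1)^{-4}<3 .$$
If $X_k\ne\hat M$, then by (11) some $\ell\ge2$ satisfies
$$\Omega\ge\ell^2\exp\{\hat S+[L(\hat M)-L_k]/(2\ell)\}.$$
Taking logarithms gives a). The inequality $y_+^2\le e^y$ gives b). $\square$

In particular, $\mathrm P[L(\hat M)>L_*,\ \hat S\ge y]\le3e^{-y}$ for every $y$. The main task is to show that $\hat S$ is large.

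## 4 FINITE SAMPLE THEORY

This section proves (5) and the lower bounds. The central step is a deterministic inequality that holds for every configuration of singular values.

### 4.1 Comparison with the best fit

**THEOREM 4.1.** *There are universal constants $c,C>0$ such that the following holds under model (1), for all $p\ge q\ge1$, all $M$ and all known $\sigma>0$. With probability at least $1-Ce^{-cd}$,*
$$L_k\ge L(\hat M)+c\sigma^2d\quad\text{for every $k$ with }X_k\ne\hat M. \tag{13}$$
*Moreover, $\mathrm E[L(\hat M)-L_*]_+\le C\sigma^2e^{-cd}$.*

On the event (13), either $\hat M$ equals the best TLS fit, or it beats all of them by at least $c\sigma^2d$.

**THEOREM 4.2.** *Assume model (1) and let $m=p-q+1$.*

*a) Every estimator $\tilde M$ satisfies $\sup_M[\mathrm EL(\tilde M)-\min_k\mathrm EL_k]\ge\sigma^2e^{-9m}$.*

*b) Every data-based order $\hat k$ satisfies $\sup_M\mathrm E[L_{\hat k}-L_*]\ge c\sigma^2m^{1/2}$, with $c>0$ universal.*

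Since $\mathrm EL_*\le\min_k\mathrm EL_k$, the minimax excess risk over either benchmark lies between $\sigma^2e^{-9m}$ and $C\sigma^2e^{-cm}$.

Return to $\sigma=1$. Define the *scale* $s$ of the data as the least positive integer for which
$$\frac{a+1}s+\sum_{j=1}^q\frac1{s+\lambda_j}\le\frac1{16}. \tag{14}$$
Then $16(a+1)\le s\le h_0$.

**THEOREM 4.3.** *There is a universal integer $K\ge2$ with the following property. Whenever $s\ge K$, there is a candidate $\phi$ of height at most $s$ for which $t=1/K$ is allowed and*
$$B_t(\phi,k)\ge(s+n+|D|)/K\quad\text{for every $k$ with }X_k\ne X_\phi. \tag{15}$$

The proof rests on a dichotomy. Either a polynomial candidate beats all truncations by an amount of order $s^2$, or the spectrum at scale $s$ resembles pure noise with few outliers. In the second case a suitably placed ramp succeeds.

### 4.2 Limiting spectra

Consider a sequence of triples $(p,q,\lambda)$, indexed by $K$, in which $s\to\infty$ and $t=1/K$. Until Theorem 4.3 is proved, limits refer to this sequence and constants may depend on it. Put
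$$x_j=\lambda_j/s,\qquad u(x)=(1+x)^{-1},\qquad \mu_K=s^{-1}\sum_j\delta_{x_j},\qquad \nu_K=u\mu_K ,$$
and write $u_j=u(x_j)$. Candidates are now regarded as functions of $x$.

By (14), $\sum_ju_j\le s/16$. By minimality of $s$, the left side of (14) tends to $1/16$. Pass to a subsequence along which $a/s\to\alpha$ and $\nu_K\to\nu$ weakly on $[0,\infty]$. Then
$$\alpha+\nu[0,\infty]=1/16. \tag{16}$$
Let $\mu=(1+x)\nu$ on $[0,\infty)$. To retain a possible atom of $\nu$ at infinity, we interpret $\int g\,d\mu$ as $\int_{[0,\infty]}(g/u)\,d\nu$, with $g/u$ extended by its limit. The same convention applies to each variable of a double integral.

Write $[g](x,y)=(g(x)-g(y))/(x-y)$, with the derivative on the diagonal. Let $\mathcal T$ consist of the functions $\phi=u\,\pi(u)$ with $\pi\in C^1[0,1]$. For these, $x\phi=(1-u)\pi(u)$. Hence $[x\phi](x,y)$ is $u(x)u(y)$ times a continuous function on $[0,\infty]^2$. Define
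$$\|\phi\|^2=\int x\phi^2d\mu,\qquad \Lambda(\phi)=\alpha\int\phi\,d\mu+\iint[x\phi]\,d\mu\,d\mu,\qquad Q(\phi)=\|\phi\|^2-2\Lambda(\phi). \tag{17}$$
Let $Q_K$ be the same functional formed from $a/s$ and $\mu_K$. Because $Q$ is continuous in $\pi\in C^1$, its infimum $Q_*$ over $\mathcal T$ equals its infimum over the functions $P_i(u)$.

A *split at $\xi\in[0,\infty]$* is a decomposition $\nu=\nu^-+\nu^+$ into nonnegative measures with the following properties. The measure $\nu^+$ is carried by $[\xi,\infty]$, the measure $\nu^-$ is carried by $[0,\xi]\cap[0,\infty)$, and the associated $\mu^-=(1+x)\nu^-$ has $W=\int(1+x)\,d\mu^-<\infty$. Let $b$ be the mass of $\mu^-$. The *value* of the split is
$$V=\int(x-2\alpha)\,d\mu^--2b^2+4\iint\frac y{x-y}\,d\mu^+(x)\,d\mu^-(y). \tag{18}$$
The kernel is $+\infty$ at $x=y>0$ and zero at $y=0$. Cauchy–Schwarz and (16) give $b^2\le W/16$. Even without the last term in (18), therefore,
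$$V\ge W-\tfrac98b-2b^2\ge W/2-1. \tag{19}$$

**PROPOSITION 4.4.** *One of the following holds.*

*i) For some $i$, $Q(P_i(u))$ is strictly less than the infimum of $V$ over all splits.*

*ii) The measure $\nu$ has no atoms, $\mu$ has finite mass $\beta\ge0$, and $G(z)=\int(x-z)^{-1}d\mu$ satisfies*
$$zG^2+(z-\alpha)G+\beta=0. \tag{20}$$
*In addition, every split with $\nu^+\ne0$ has $V>V_0$, where $V_0=\int(x-2\alpha)\,d\mu-2\beta^2$.*

*Proof.* If $Q_*=-\infty$, then i) follows from (19). Otherwise, scaling $\phi$ shows that $\Lambda(\phi)^2\le|Q_*|\,\|\phi\|^2$. The completion of $\mathcal T$ is the Hilbert space
$$\mathcal H=\{\phi:\ \phi/u\in L^2((1-u)\nu)\}.$$
Hence there is $\phi_*\in\mathcal H$ with $\Lambda(\phi)=\langle\phi,\phi_*\rangle$, and $Q_*=-\|\phi_*\|^2$. This $\phi_*$ is a rectangular analogue of the conjugate variable of Voiculescu (1998).

*Regularity.* For $z\notin[0,\infty)$, apply the representation to the real and imaginary parts of $\phi^z=(x-z)^{-1}$. Since $[x\phi^z](x,y)=-z\phi^z(x)\phi^z(y)$,
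$$\alpha G(z)-zG(z)^2=\langle\phi^z,\phi_*\rangle. \tag{21}$$
For $z=\xi+i\epsilon$ with $0<\xi<\infty$, we have $\|\phi^z\|^2=\operatorname{Im}(zG)/\epsilon$. Then (21) gives $|G|=O(\epsilon^{-1/3})$ as $\epsilon\to0$, so
$$\mu[\xi-\epsilon,\xi+\epsilon]\le2\epsilon\operatorname{Im}G=O(\epsilon^{2/3}). \tag{22}$$
For $z=-\epsilon$, we have $\|\phi^z\|^2\le G$. Then $G=O(\epsilon^{-2/3})$ and $\mu\{0\}=0$. Thus $\nu$ has no finite atoms, and a split is determined by $\xi$.

*The value of a split.* For a split at $\xi$, put $\phi_\xi=1_{[0,\xi)}$, taking $\phi_\xi/u=0$ at infinity. Then $\phi_\xi\in\mathcal H$. We claim that
$$\langle\phi_\xi,\phi_*\rangle=\alpha b+b^2-2\iint\frac y{x-y}\,d\mu^+(x)\,d\mu^-(y). \tag{23}$$
This is trivial for $\xi=0$. For the other cases, fix a smooth nonincreasing $\tau$ that equals 1 on $(-\infty,-1]$ and 0 on $[1,\infty)$.

If $0<\xi<\infty$, take $\phi=\tau((x-\xi)/\epsilon)$ and let $\epsilon\to0$. Then $\phi\to\phi_\xi$ in $\mathcal H$. The kernel $[x\phi]$ tends to 1 when both arguments are below $\xi$, to 0 when both are above, and to $-y/(x-y)$ when $y<\xi<x$. Its absolute value is at most
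$$Cu(x)u(y)\{1+(|x-\xi|+|y-\xi|)^{-1}\}.$$
This bound is integrable, because (22) makes $|x-\xi|^{-1/2}$ locally $\mu$-integrable. Dominated convergence in (17) gives (23).

If $\xi=\infty$, take $\phi=\tau(x/R-2)$ and let $R\to\infty$. On $[0,\infty)^2$ the kernel $[x\phi]$ is uniformly bounded and tends to 1. At $x=\infty$ and finite $y$, $(1+x)[x\phi]$ equals $-y\phi(y)$. The point $(\infty,\infty)$ contributes zero. Since $W<\infty$, (23) follows again.

Combining (18) and (23),
$$V=Q_*+\|\phi_\xi-\phi_*\|^2. \tag{24}$$

*The dichotomy.* The functions $\phi_\xi$ that arise from splits form a closed subset of $\mathcal H$, as is seen by passing to monotone sequences of $\xi$. If $\phi_*$ is not among them, (24) gives i).

Suppose that $\phi_*=\phi_\xi$. At $z=-y$, equation (21) yields
$$\alpha\,yG(-y)+[yG(-y)]^2=\int\frac{xy}{x+y}\,d\mu^-(x).$$
Let $y\to\infty$. The right side stays bounded, so $\nu\{\infty\}=0$ and $\mu$ has finite mass $\beta$. By (23),
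$$\alpha\beta+\beta^2=\int x\,d\mu^-=\langle\phi_\xi,\phi_*\rangle\le\alpha b+b^2 .$$
Hence $b=\beta$, and $\phi_*=1$ almost everywhere. Equation (21) now reduces to (20). Finally, (24) shows that $V_0=Q_*$ and that $V>V_0$ when $\nu^+\neq0$. $\square$

**PROPOSITION 4.5.** *Let $\phi=\phi_K$ be candidates for which $t$ is allowed, $Q_K(\phi)$ tends to a finite limit $Q_0$, and*
$$|\phi|\le Cu,\qquad |[x\phi]|+|[x\phi^2]|\le C\,u\otimes u. \tag{25}$$
*Let $k=k_K$ be orders with $\limsup B/(s+n+|D|)\le0$. Set $x_{q+1}=0$. Then, along a subsequence, $n=O(s)$ and $x_{k+1}\to\xi\in[0,\infty]$. Along it, the parts of $\nu_K$ indexed by $j>k$ and $j\le k$ converge to a split at $\xi$ with $V\le Q_0$.*

*Proof.* Let $\mu_K^-$ and $\mu_K^+$ be the corresponding parts of $\mu_K$, and put $W_K=\int(1+x)\,d\mu_K^-$. By (14) and (25),
$$n^2\le s^2W_K/16,\qquad \sum_j|\psi_j|\le Cs+n,\qquad s+n+|D|+\sum_j\lambda_j\psi_j^2\le Cs^2(1+W_K). \tag{26}$$
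Put $\tilde\phi=\phi+t\phi^2/2$ and $\omega=1+t\phi-t/2$. Then $\chi_j=\tilde\phi(x_j)-\omega(x_j)1\{j>k\}$. For $i\le j$ it follows that
$$\kappa_{ij}=[x\tilde\phi](x_i,x_j)-1\{i>k\}[x\omega](x_i,x_j)+1\{i\le k<j\}\frac{\omega(x_j)x_j}{x_i-x_j}. \tag{27}$$
Fix $R>1$ and, for $x\ge y$, let
$$r_R(x,y)=\min\Big\{Ru(x)u(y),\ \frac{(1-1/R)\,y}{x-y+1/R}\Big\}.$$
For large $K$, (27) shows that $\kappa_{ij}$ is at least
$$\kappa_{ij}'=[x\phi](x_i,x_j)-1\{i>k\}+1\{i\le k<j\}r_R(x_i,x_j)-Ct(u_iu_j+1\{i>k\}).$$
Also $|\kappa_{ij}'|\le C_R(u_iu_j+1\{i>k\})$. Replace $\kappa$ by $\kappa'$ in (8) and expand the logarithms. By (26), the remainders and the diagonal terms contribute $o(s^2)(1+W_K)$ to $B$. Therefore
$$\frac B{s^2}\ge\int\Big(x-\frac{2a}s\Big)d\mu_K^--\frac{2n^2}{s^2}+4\iint r_R\,d\mu_K^+d\mu_K^--Q_K(\phi)-o(1)(1+W_K). \tag{28}$$

As in (19), the first two terms total at least $W_K/2-1$. The hypothesis on $B$ and (26) thus force $W_K$ to be bounded. Hence $n=O(s)$ and the $\mu_K^-$ are tight on $[0,\infty)$. Along a subsequence we obtain a limiting split, with $n/s\to b$.

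The function $r_R/(u\otimes u)$ is continuous on $\{0\le y\le x\le\infty\}$; it equals $R$ for all large $y$. As $R\to\infty$, $r_R$ increases to the kernel in (18). Let $K\to\infty$ and then $R\to\infty$ in (28), using lower semicontinuity of the first moment. This gives $\liminf B/s^2\ge V-Q_0$, and so $V\le Q_0$. $\square$

### 4.3 Proofs

*Proof of Theorem 4.3.* Suppose the theorem is false. For every $K$, choose data with $s\ge K$ for which no candidate has the stated properties. Apply Section 4.2 to this sequence.

Under alternative i) of Proposition 4.4, take $\phi=P_i(u)$. It satisfies (25), and $Q_K(\phi)\to Q(\phi)$. For large $K$ its height is $s$ and $t$ is allowed, since $\operatorname{Lip}(f)$ does not depend on $s$. Some order must then violate (15). Proposition 4.5 yields a split with $V\le Q(\phi)$, a contradiction.

Assume alternative ii) from now on.

*The limiting field.* Put $x_\pm=(\sqrt{\alpha+\beta}\pm\sqrt\beta)^2$. Solving (20),
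$$2zG(z)=\alpha-z+\sqrt{(z-x_+)(z-x_-)},$$
with the branch asymptotic to $z$. If $\beta>0$, then $\mu$ has the Marchenko–Pastur density $\sqrt{(x_+-x)(x-x_-)}/(2\pi x)$ on $[x_-,x_+]$. If $\beta=0$, then $\mu=0$.

At $z=-1$, equations (20) and (16) give
$$\alpha+\beta=[\alpha+G(-1)][1+G(-1)]\in[1/16,\,17/256].$$
Thus $0<x_+<1/3$. Define
$$F(x)=\text{p.v.}\!\int\frac{d\mu(y)}{x-y},\qquad e(x)=x-2\alpha-4xF(x).$$
The formula for $G$ shows that $e(x)\le-x$ on $(0,x_+]$, and that
$$e(x)/x=-1+2\sqrt{(1-x_+/x)(1-x_-/x)},\qquad x\ge x_+. \tag{29}$$
The right side of (29) increases strictly from $-1$ to 1. So $e$ has a unique positive zero $x_*$, and $x_+<x_*\le2x_+$. (It equals $2\alpha$ when $\beta=0$ and $16\beta/3$ when $\alpha=0$. These correspond to the thresholds of Beran (2008) and of Gavish and Donoho (2014).)

Fix $\rho>0$ such that
$$x_+<x_*-2\rho,\qquad x_*+\rho<1,\qquad |e(x)|\le x/8\ \text{ for }|x-x_*|\le\rho .$$
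Call $j$ an *outlier* if $x_j>x_*-2\rho$. Weak convergence gives
$$\sum_{j\text{ outlier}}u_j=o(s). \tag{30}$$

*Choice of the ramp.* The ends of the ramp must avoid concentrations of outliers. We locate them by a stopping argument over nested intervals, in the manner of De Giorgi iteration.

Let $\zeta=\lfloor sx_*\rfloor$, and choose the integer $\bar r$ with $\rho s/8<2^{\bar r}\le\rho s/4$. For $0\le r\le\bar r$, let $I_r$ be the interval with center $\zeta$ and half-length $2^{\bar r}+2^{\bar r-r}$. Let $N_r$ count the $\lambda_j$ in $I_r$. The *core* is the interval with center $\zeta$ and half-length $2^{\bar r-1}$. For large $K$, all these intervals have integer endpoints and lie in $[s(x_*-\rho),s(x_*+\rho)]$.

If the core contains no $\lambda_j$, let $I$ be the core.

Otherwise put $\eta=4N_0/s$, which tends to zero by (30). The inequality $N_r\le\eta s4^{-r}$ holds for $r=0,1$. For large $K$ it fails at $r=\bar r$, because $N_{\bar r}\ge1$ and $4^{\bar r}>\rho^2s^2/64$. Hence there is $r\ge1$ with
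$$N_v\le\eta s4^{-v}\quad(v\le r),\qquad N_{r+1}>\eta s4^{-r-1}. \tag{31}$$
In this case let $I=I_r$.

Let $\phi$ be the ramp on $I$. Its height is at most $s$. As a function of $x$, it has bounded slope and vanishes beyond 1. So (25) holds, and $t$ is eventually allowed. Since $\phi=1$ on $[0,x_*-\rho]$, (30) gives $Q_K(\phi)\to V_0$.

By assumption, some order $k$ with $X_k\ne X_\phi$ violates (15). Propositions 4.5 and 4.4 let us pass to a subsequence with $n=O(s)$ and $\nu^+=0$. If $\beta>0$, this forces $\xi\ge x_+$. Consequently, for large $K$, every $x_j$ with $\psi_j\ne0$ belongs to the set
$$\mathcal X=[x_+/2,\infty)\ \text{ if }\beta>0,\qquad \mathcal X=[0,\infty)\ \text{ if }\beta=0 .$$

Put
$$A=\sum_j(1+x_j)|\psi_j| .$$
If the core is empty, each $\psi_j$ is $0$ or $\pm1$, and one is nonzero. If it is occupied, then $1/4\le\phi\le3/4$ on the core. In both cases $A\ge1/4$. Also
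$$D=s\sum_jx_j\{\phi_j(1-\phi_j)-\psi_j-t\psi_j^2\} \tag{32}$$
and $\phi_j(1-\phi_j)\le|\psi_j|$. Hence $s+n+|D|=O(sA)$. A contradiction will follow once we prove
$$\liminf B/(sA)>0. \tag{33}$$

*The gain from each singular value.* There is $\gamma>0$, not depending on $K$ or $j$, such that
$$x_j\phi_j(1-\phi_j)-\psi_je(x_j)\ge\gamma(1+x_j)|\psi_j|. \tag{34}$$
To see this, write the left side as
$$|\psi_j|\{x_j(1-\phi_j)-e(x_j)\}\ \text{ if }j\le k,\qquad |\psi_j|\{x_j\phi_j+e(x_j)\}\ \text{ if }j>k .$$
We may assume $\psi_j\ne0$, so that $x_j\in\mathcal X$. In the core, both braces are at least $x_j/8$.

The rescaled core contains a fixed neighborhood of $x_*$. To its left, $-e(x)/(1+x)$ is bounded below on $\mathcal X$ by a positive constant; recall that $e(x)=x-2\alpha$ when $\beta=0$. This handles the first brace. The second matters there only inside $I$, where $\phi_j\ge1/2$ and the brace is at least $3x_j/8$.

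To the right of the core, $e(x)/(1+x)$ is bounded below by a positive constant, which handles the second brace. The first matters only inside $I$, where $\phi_j\le1/2$. This proves (34).

*Regularizing the pair terms.* Fix a small $\epsilon>0$. Call a pair $i<j$ *close* if $(x_i-x_j)^2<\epsilon^2(1+x_i)(1+x_j)$. Put
$$g_\epsilon(x,y)=\frac{x-y}{\max\{(x-y)^2,\ \epsilon^2(1+x)(1+y)\}},\qquad \bar\kappa_{ij}=(x_i\chi_i-x_j\chi_j)\,g_\epsilon(x_i,x_j).$$
Then $\bar\kappa_{ij}$ lies between 0 and $\kappa_{ij}$, and equals $\kappa_{ij}$ unless the pair is close. By (27), $\kappa_{ij}\ge-C$. Treating the two signs of $\kappa_{ij}$ separately gives, for large $K$,
$$(2t)^{-1}\log(1+2t\kappa_{ij})\ge\bar\kappa_{ij}-2t\bar\kappa_{ij}^2-2(\kappa_{ij})_-1\{i,j\text{ close}\}. \tag{35}$$
Since $|g_\epsilon(x,y)|\le C_\epsilon u(\max(x,y))$, we have $|\bar\kappa_{ij}|\le C_\epsilon$ and $\sum_{i<j}|\bar\kappa_{ij}|\le C_\epsilon sA$. The quadratic terms in (35) therefore sum to $o(sA)$.

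Let $F_\epsilon(x)=\int g_\epsilon(x,y)\,d\mu(y)$. The functions $y\mapsto(1+y)g_\epsilon(x,y)$ are uniformly bounded, and they are equicontinuous on $[0,1]$. With (30), this shows that $\int g_\epsilon(x,y)\,d\mu_K(y)\to F_\epsilon(x)$ uniformly in $x$. By antisymmetry of $g_\epsilon$,
$$\sum_{i<j}\bar\kappa_{ij}=s\sum_jx_j\psi_jF_\epsilon(x_j)+o(sA). \tag{36}$$
The density of $\mu$ has compact support and is Hölder continuous on $[x_+/4,\infty)$. Hence $F_\epsilon\to F$ uniformly on $\mathcal X$ as $\epsilon\to0$; this is trivial when $\beta=0$. We take $\epsilon$ small enough that $\sup_{\mathcal X}|F_\epsilon-F|\le\gamma/8$.

*Close pairs.* We next show that
$$\sum_{i,j\text{ close}}(\kappa_{ij})_-=o(sA). \tag{37}$$
If $\lambda_i$ and $\lambda_j$ are both to the left of $I$, then $\kappa_{ij}\ge0$ by (27). For small $\epsilon$, every other close pair consists of two outliers, and these cannot lie on opposite sides of $I$.

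If both are to the right of $I$, then $\kappa_{ij}<0$ only when $\psi_i=\psi_j=-1$. By (30), the number of outliers close to $i$ is at most $(1+x_i)\,o(s)$, uniformly in $i$. These pairs contribute $o(sA)$.

The remaining pairs have a member in $I$, so they occur only when $I=I_r$. On $I_{r+1}$ we have $\min(\phi,1-\phi)\ge2^{-r-3}$. Thus (31) gives $A\ge\eta s2^{-3r-5}$ and
$$N_{r-1}^2\le16\eta^2s^2\,16^{-r}\le512\,\eta\,sA. \tag{38}$$
This disposes of the pairs with both members in $I_{r-1}$.

Finally, suppose $\lambda_i\in I_r$ and $j$ is an outlier with $\lambda_j\notin I_{r-1}$, the indices being in either order. Use the bound
$$|\kappa_{ij}|\le2\,\frac{x_i|\psi_i|+x_j|\psi_j|}{|x_i-x_j|}.$$
For $v<r$, the rescaled distance from $I_r$ to the complement of $I_v$ is at least $\rho2^{-v-4}$. By (30) and (31), summing over one member of such a pair with the other held fixed gives
$$\sum_j\frac1{|x_i-x_j|}\le C\sum_{j\text{ outlier}}u_j+C\sum_{v=1}^{r-1}2^vN_{v-1}=o(s),\qquad \sum_i\frac1{|x_i-x_j|}\le C2^rN_r=o(s).$$
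Both bounds are uniform, and (37) follows.

*Conclusion.* The diagonal terms satisfy $|\kappa_{jj}|\le C|\psi_j|+C1\{\lambda_j\in I\}$. By (38), they contribute $o(sA)$ to $B$. The first product in (8) contributes $2\alpha s\sum_j\psi_j+o(sA)$. Combining these facts with (32) and (34)–(37),
$$B\ge s\sum_j\{x_j\phi_j(1-\phi_j)-\psi_je(x_j)\}-\frac\gamma2sA-o(sA)\ge\frac\gamma2sA-o(sA).$$
This is (33). $\square$

The next proof uses standard Gaussian bounds (Davidson and Szarek, 2001, Theorem II.13). For an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$, each of the events
$$l_{\max}>\sqrt{n_1}+\sqrt{n_2}+y,\qquad l_{\min}<\sqrt{n_1}-\sqrt{n_2}-y \tag{39}$$
has probability at most $e^{-y^2/2}$ for $y>0$.

*Proof of Theorem 4.1.* We first show that, for universal $c_1,C_1>0$ and all data,
$$\hat S\ge c_1s-C_1. \tag{40}$$
If $s\ge K$, use Theorem 4.3 with $\ell=K$. It gives
$$\hat S\ge\min_{n\ge0}\Big[\frac{s+n}{2K^2}-4\log\{sK(n+1)\}\Big],$$
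which suffices.

If $s<K$, take $\phi=0$ and $t=1/2$. Then $D=\frac12\sum_{j>k}\lambda_j$. The factors of (8) with $i\le k<j$ are at least 1, so $J\ge2^{-n(a+n)}$. Cauchy–Schwarz and (14) give $ns+2D\ge16n^2$. Hence
$$B\ge D-3n(a+n)\ge|D|/2+n^2-ns/2. \tag{41}$$
Thus $\hat S$ is bounded below by a constant depending only on $K$, and (40) follows.

Next we show that
$$\mathrm P[s<d]\le e^{-d/8}. \tag{42}$$
Let $r$ attain the maximum in (4). If $r=q$, then $s\ge16d$ always.

Otherwise let $M_r$ be a best approximation to $M$ of rank at most $r$. Rotate the columns so that the last $q-r$ columns of $M_r$ vanish. The last $q-r$ columns of $M_r+Z$ are then standard Gaussian and independent of the first $r$. Project them off the span of the first $r$. This shows that $M_r+Z$ differs from a matrix of rank $r$ by a matrix whose spectral norm is distributed as that of a $(p-r)\times(q-r)$ standard Gaussian matrix.

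By (39) and $l_{r+1}\le\sqrt d$, with probability at least $1-e^{-d/8}$ we have $\hat l_{r+1}\le3.5\sqrt d$. In particular $\lambda_j\le15d$ for $j>r$. Then (14) implies $d/(s+15d)\le1/16$, that is, $s\ge d$. This proves (42).

On the event $\{s\ge d,\ \log\Omega\le c_1d/2-C_1\}$, Theorem 3.1 and (40) give (13) with margin $2c_1d$. By (42) and Markov's inequality, the complement has probability at most
$$e^{-d/8}+3e^{C_1-c_1d/2}.$$
The variable $[L(\hat M)-L_*]_+$ vanishes on the event. Its second moment is at most $12e^{C_1}$, by Theorem 3.1 and (40). Cauchy–Schwarz completes the proof. $\square$

*Proof of Theorem 4.2.* Partition matrices after row $q-1$ and column $q-1$. The lower right block is then a vector in $\mathbb R^m$. Let $M^\Gamma$ have upper left block $\Gamma I_{q-1}$ and zeros elsewhere. For fixed $Y$ and $X=M^\Gamma+Y$,
$$|X-X_{q-1}|\le|Y|,\qquad X-X_{q-1}\to\begin{pmatrix}0&0\\0&Y_{22}\end{pmatrix}\quad\text{as }\Gamma\to\infty. \tag{43}$$
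The inequality is the Eckart–Young theorem. For the limit, note that $X\hat v_q$ and $X'X\hat v_q$ stay bounded. Hence the first $q-1$ coordinates of $\hat v_q$ and of $X\hat v_q$ are $O(1/\Gamma)$. Now use $X-X_{q-1}=X\hat v_q\hat v_q'$.

a) Suppose the supremum is less than $e^{-9m}$. Form $M$ from $M^\Gamma$ by placing $\theta$ in the lower right block and adding independent $N(0,v)$ variables to the other $pq-m$ entries. Average all risks over these variables.

The risk of $\tilde M$ in those entries is at least the Bayes risk $(pq-m)v/(1+v)$. We have $\mathrm EL_q=pq$. When $\theta=0$, (43) and dominated convergence give $\mathrm EL_{q-1}\to pq-m$. Take $v$ large and then $\Gamma$ large. The lower right block $\tilde\theta$ of $\tilde M$ then satisfies
$$\mathrm E_0|\tilde\theta|^2\le e^{-9m},\qquad \mathrm E_\theta|\tilde\theta-\theta|^2\le m+1\ \text{ for all }\theta .$$

We finish with the constrained risk argument of Brown and Low (1996). The likelihood ratio of $\theta$ to $0$ has second moment $e^{|\theta|^2}$. For $|\theta|^2=9m$, Cauchy–Schwarz therefore gives $\mathrm E_\theta|\tilde\theta|\le1$. Hence
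$$\mathrm E_\theta|\tilde\theta-\theta|^2\ge(3\sqrt m-1)^2\ge4m,$$
a contradiction.

b) Form $M_0$ and $M_\pm$ from $M^\Gamma$ by setting the first entry of the lower right block to $\sqrt m$ and $\sqrt m\pm1$, respectively. Write $X=M_0+Z$, and let $z$ be the lower right block of $Z$. The likelihood ratio of $M_\pm$ to $M_0$ is $\exp(\pm z_1-1/2)$.

Hold $Z$ fixed and let $\Gamma\to\infty$. By (43), the losses computed at $M_\pm$ satisfy
$$L_q-L_{q-1}\to|z|^2-m\mp2(z_1+\sqrt m),$$
while $L_k\to\infty$ for $k<q-1$. Consider the event
$$0\le z_1\le1,\qquad \big||z|^2-m\big|\le\sqrt m .$$
Its probability is positive for each $m$ and has a positive limit by the central limit theorem. It is therefore bounded below by a universal constant.

On this event both likelihood ratios are at least $e^{-3/2}$. Moreover, in the limit every order has excess loss at least $\sqrt m$ at one of $M_+$ and $M_-$. Apply Fatou's lemma to the sum of the two expected excess losses. $\square$

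## 5 FURTHER RESULTS

Subsection 5.1 removes the assumption that $\sigma$ is known. Subsection 5.2 applies the results to two regression models.

### 5.1 Estimated variance

The term $|D|$ in (15) absorbs a fixed relative error in the variance. The variance estimator need not be consistent or independent of $X$.

**THEOREM 5.1.** *There are universal constants $\delta,c,C>0$ with the following property. Under model (1), any positive estimator $\hat\sigma^2$ yields a singular value shrinkage estimator $\check M$, depending only on $X$ and $\hat\sigma^2$, such that*
$$\mathrm P[L(\check M)>L_*]\le Ce^{-cd}+\mathrm P\big[|\hat\sigma^2/\sigma^2-1|>\delta\big]. \tag{44}$$

*Proof.* Take $\delta=1/(10K)$, with $K$ from Theorem 4.3. Round $\hat\sigma^2$ down to a number $v$ of the form $(1+\delta)^i$, $i\in\mathbb Z$. Apply Section 3 to $X/\sqrt v$, with $B$ replaced by $B-|D|/K$. Multiply the result by $\sqrt v$ to obtain $\check M$.

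When $|\hat\sigma^2/\sigma^2-1|\le\delta$, the number $v$ is one of at most four nonrandom values, each satisfying $|v/\sigma^2-1|\le2\delta$. Fix such a value.

The proof of Theorem 2.1 gives (10) with the original losses divided by $\sigma^2$ and with $B$ replaced by
$$(v/\sigma^2)D+(2/t)\log J\ \ge\ B-|D|/K .$$
So Theorem 3.1 holds for the modified score, with losses in units of $\sigma^2$. Inequalities (15) and (41) show that this score still satisfies (40). Bound (42) persists because $3.5^2\sigma^2/v\le15$. The proof of Theorem 4.1 therefore applies to each fixed $v$, and a union bound gives (44). $\square$

Unlike $\hat M$, the estimator $\check M$ involves the uncomputed constant $K$.

### 5.2 Errors-in-variables and reduced rank regression

In the errors-in-variables model, the columns of $M$ obey a linear relation, so $\operatorname{rank}(M)\le q-1$. For this model Beran (2008) uses the variance estimator $\hat\sigma^2=\hat l_q^2/p$.

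Applying $X$ to a unit null vector of $M$ bounds $\hat l_q/\sigma$ above by the length of a standard Gaussian $p$-vector. Projecting onto $p-q+1$ directions orthogonal to the columns of $M$ bounds it below by the least singular value of a $(p-q+1)\times q$ standard Gaussian matrix. By (39), the last term in (44) is at most $Ce^{-cp}$ once $p/q$ exceeds a universal constant.

Under that condition on $p/q$, with Gaussian errors, unknown variance and no replication,
$$\mathrm P[L(\check M)\le L_k\text{ for all }k]\ge1-Ce^{-cp}$$
uniformly over the model. The comparison includes the classical fit $X_{q-1}$ and Beran's adaptive TLS estimator. It needs no bound on the signal-to-noise ratio.

In multivariate regression with a fixed design and independent $N(0,\sigma^2)$ errors, express the responses in an orthonormal basis of the design's column space. This produces model (1), after transposition if necessary. The reduced rank regression fits become the matrices $X_k$, and in-sample prediction error becomes the loss (3). For known $\sigma$, Theorem 4.1 thus compares one estimator with all reduced rank regression fits simultaneously, for every design and every coefficient matrix.
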